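# COMPLETE LLM TAMPERING DETECTION: THE ORDER OF THE SAMPLING FILTERS DECIDES WHAT CAN BE CAUGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing tamper tests that tolerate a hidden logit bias compare the probabilities of tokens that survive truncation. They never check whether the right tokens survived. We ask whether an efficient test can be *complete*, meaning that it flags every provider whose first-token behavior is noticeably far from all honest configurations. The answer depends on the order in which the provider applies top-k, top-p and min-p, and we classify all sixteen stacks formed from these filters. Seven admit a polynomial-time complete test with finite-sample bounds on both error rates, even when every parameter value is hidden. For the other nine, detection is NP-hard at a constant distance, even when only the logit bias is hidden and the output probabilities are known exactly. In particular, top-p followed by top-k is easy, while top-k followed by top-p is hard. The latter stack can also evaluate any fixed Boolean predicate of bits stored in the logit bias. Under a standard cryptographic assumption, this gives a model on which no efficient test beats guessing, although the tampering is far from every decoder in any family of bounded description length.

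## 1 INTRODUCTION

**Problem context.** A user of an open-weights LLM API knows the advertised logits but not the provider's sampling parameters. Tests against a specified reference distribution (Gao et al., 2025; Zhu et al., 2026) can therefore mistake a benign decoding choice for tampering. RESF allows an unknown temperature (Hu et al., 2025), and API-TAIL calibrates against a finite pool of legitimate configurations (Mei et al., 2026).

The closest predecessor, Anonymous (2026), proves a vanishing false-positive rate (FPR) under seventeen hidden parameters, including an arbitrary logit bias. Its key observation is that truncation preserves the probability ratio of two surviving tokens, so all truncation rules can be ignored at once. Its guarantee on the true-positive rate (TPR) assumes an absolutely continuous prior on the tampering. Its Appendix F argues that a provider passing every ratio test matches the expected model up to temperature, bias and an unspecified truncation.

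That truncation matters, because a provider who chooses it freely can suppress or admit answers prompt by prompt. Can a user efficiently check that the observed cutoffs come from a single honest configuration? The cutoffs depend on the biases of tokens that may never be returned, so the user must reason about parameters that cannot be measured directly.

The usual filters look interchangeable, since each keeps a prefix of the sorted vocabulary (Khanbayov & Kurban, 2026). Libraries combine them in different ways. Transformers applies top-k, top-p and min-p in that order, while FlashInfer offers both top-k before top-p and a joint mode (Hugging Face, n.d.; FlashInfer, n.d.). We show that this choice changes the computational complexity of auditing.

The closest hardness results we know for nucleus sampling concern exact questions about a single distribution: extremal probabilities under interval uncertainty (*Sharp Nucleus Probability Bounds*, 2026) and exact conditioning on trees (Zeng, 2026). Both use partition problems, and both state that they give no hardness of approximation. Undetectable backdoors and watermarks (Goldwasser et al., 2022; Christ et al., 2024) put cryptography inside the modified system. In our construction the honest, unmodified sampler performs the cryptography.

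**Contributions.** To our knowledge, this is the first classification of the computational complexity of tamper detection under hidden sampling parameters. **(1)** For seven stacks we give the Feasibility Test, whose TPR guarantee is worst-case and needs no prior. **(2)** For the remaining nine we prove NP-hardness with a constant gap. **(3)** For top-k followed by top-p we construct, assuming local pseudorandom generators, tampering that spoofs every efficient test.

## 2 PROBLEM SETTING

### 2.1 THREAT MODEL

An *instance* consists of a vocabulary $[V]$ with $V\ge2$, a finite list $X$ of prompts, a probability distribution $\mu$ on $X$, and the expected model's first-token logits $z_x(t)$. Each logit is $-\infty$ or lies in $[-L,L]$, where $L\ge1$. Each prompt has at least one finite logit. The user knows the instance, with $\mu(x)$ and $e^{z_x(t)}$ given as rationals.

A *provider* is a family $q=(q_x)_{x\in X}$ of distributions on $[V]$. Each query of $x$ returns an independent draw from $q_x$. An honest provider fixes a temperature $T\in[1/L,L]$, a logit bias $b\in\mathbb R^V$ and values for its filters. All of these are hidden.

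### 2.2 SAMPLING STACKS

A filter takes a nonzero weight vector $u\in\mathbb R^V_{\ge0}$, sorts it in decreasing order with ties broken by a fixed rule, and zeroes some coordinates.

**(1) K (top-k)** keeps the first $k$ tokens. **(2) P (top-p)** keeps the shortest prefix holding at least a fraction $p$ of the weight it receives. **(3) M (min-p)** keeps the tokens with $u_t\ge\alpha\max_s u_s$.

A *stack* $\Pi$ is a possibly empty sequence of distinct filters, applied from left to right. There are sixteen stacks. For $\theta=(k,p,\alpha)\in[V]\times(0,1]\times[0,1]$, let $D_{\Pi,\theta}(u)$ be the normalized output. Applying top-k and top-p jointly to the original weights is the stack PK. The values $k=V$, $p=1$ and $\alpha=0$ switch the respective filters off.

## 3 DEFINITIONS AND CONVENTIONS

**Notation.** We write $u(S)=\sum_{t\in S}u_t$, and $u|_S$ for $u$ zeroed outside $S$. The distance between providers is
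$$\operatorname{dist}(q,q')=\sum_x\mu(x)\operatorname{TV}(q_x,q'_x).$$

**Untampered and tampered providers.** A provider is *$\eta$-untampered for $\Pi$* if there are $T,b,\theta$ and errors $\xi_x$ with $\|\xi_x\|_\infty\le\eta$ such that
$$q_x=D_{\Pi,\theta}\big(\exp((z_x+b+\xi_x)/T)\big)\qquad\text{for all }x\in X.$$
It is *untampered* if this holds with $\eta=0$. It is *$\epsilon$-tampered* if its distance from every $\epsilon$-untampered provider exceeds $\epsilon$. A test is thus not required to flag behavior that small numerical errors could explain.

**Complete tests.** Given an instance and $\epsilon,\delta\in(0,1)$, a *complete test for $\Pi$* flags each untampered provider with probability at most $\delta$, and each $\epsilon$-tampered provider with probability at least $1-\delta$. It is *efficient* if its running time, queries included, is polynomial in the size of the instance, $L$, $1/\epsilon$ and $\log(1/\delta)$.

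## 4 CORE FORMAL GUARANTEES

**Theorem 1 (Dichotomy).**

***(i)*** *The empty stack and the stacks* K, M, P, KM, MK *and* PK *have efficient complete tests.*

***(ii)*** *Let $\Pi$ be* KP, MP, PM *or any ordering of all three filters. Given an instance and the exact table $q$, it is NP-hard to distinguish the following cases:*

- *$q$ is untampered for $\Pi$, with $T=1$, publicly known filter values and $\|b\|_\infty\le1.1$;*
- *$q$ is $10^{-4}$-tampered for each of the sixteen stacks.*

*This holds with $L=7$. Hence $\Pi$ has no efficient complete test unless* $\mathrm{NP}\subseteq\mathrm{BPP}$.

The two parts are proved in Sections 5 and 6.

**Example.** Let $k=4$ and $p=0.9$. On the weights $(450,450,56,48,20)$ and $(450,450,56,20,48)$, KP returns the same distribution on the first three tokens. On their average it keeps only two tokens, so the set of weights explaining an output is not convex. PK keeps three tokens in all three cases.

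**Corollary 2 (No short proofs of tampering).** *Fix a stack from Theorem 1(ii). Unless* $\mathrm{NP}=\mathrm{coNP}$, *no polynomial-time verifier accepts a polynomial-size certificate for every $10^{-4}$-tampered table while accepting none for any untampered table.*

*Proof.* The reduction in Section 6 is deterministic, so such a verifier would place the complement of SAT in NP. □

Our last result uses *local pseudorandom generators with polynomial stretch* (Goldreich, 2000; Jain et al., 2021). The assumption is that for every integer $\lambda\ge1$ there are a constant $d$ and maps $G_n:\{0,1\}^n\to\{0,1\}^{n^{\lambda+1}}$ with two properties. Each output bit depends on at most $d$ input bits. No polynomial-size circuit distinguishes $G_n(\sigma)$, for uniform $\sigma$, from a uniform string with non-negligible advantage.

**Theorem 3 (Spoofing every efficient test).** *Under this assumption, for every $\lambda$ there are a constant $k$ and a sequence of instances, with $V\to\infty$, polynomially many prompts and uniformly bounded finite logits, carrying random providers $q^{\rm hon}$ and $q^{\rm bad}$ such that:*

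***(i) Honesty:*** *$q^{\rm hon}$ is always untampered for* KP *with $T=1$, this $k$, $p=0.9$ and a uniformly bounded bias.*

***(ii) Tampering:*** *for any fixed family of at most $2^{V^\lambda}$ providers, $q^{\rm bad}$ has distance at least $1/100$ from all of them with probability $1-e^{-\Omega(V)}$.*

***(iii) Undetectability:*** *every polynomial-time adaptive test flags $q^{\rm hon}$ and $q^{\rm bad}$ with probabilities that differ negligibly.*

The proof is in Section 7.

**Remark.** The family in (ii) can contain every configuration of all seventeen standard parameters of Anonymous (2026), in any order, whose description fits in $V^\lambda$ bits. Thus $q^{\rm bad}$ is tampered in that paper's own sense, for parameters stored at finite precision.

## 5 THE FEASIBILITY TEST

The filters K and M commute, and a filter can be omitted by switching it off. It therefore suffices to treat PK and KM. The idea is to replace the samples from each prompt by linear constraints on the weights, and then to look for one bias satisfying all of them.

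### 5.1 LINEAR CONSTRAINTS FROM SAMPLES

Fix a rational $0<\gamma\le1/10$, and put $g=1+\gamma$ and $\nu=\gamma/(4V^2)$. A distribution $\widehat q$ is *accurate* for $q$ if $\operatorname{supp}\widehat q\subseteq\operatorname{supp}q$ and $\|\widehat q-q\|_1\le\nu$.

**Rounding.** Call $\theta$ *weak* if $p>1-\gamma$ (for PK) or $\alpha<\gamma/V$ (for KM), and *strong* otherwise. We round $\theta$ to $\bar\theta$, leaving $k$ unchanged.

- A weak value is rounded to $\bar p=1$ or $\bar\alpha=0$.
- For strong PK, assume $p\ge1/V$, since all $p\le1/V$ act identically. Round up to $\bar p\le1-\gamma$ with $\bar p/(1-\bar p)\le gp/(1-p)$.
- For strong KM, round down to $\bar\alpha\ge\max(\alpha/g,\gamma/V)$.

For each $k$, a rational grid of $O(\gamma^{-1}\log(V/\gamma))$ values suffices.

**Constraints.** Let $S=\operatorname{supp}\widehat q$, and let $a$ maximize $\widehat q$. Define $\mathcal C(\bar\theta,\widehat q)$ to be empty if $|S|>k$. Otherwise it consists of the $u\ge0$ that satisfy
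$$\big\|u|_S-u(S)\widehat q\big\|_1\le\nu\,u(S)\tag{1}$$
and the following conditions. If $\bar\theta$ is weak and $|S|<k$, require only
$$u(S^c)\le\gamma\,u([V]).\tag{2}$$
In every other case require
$$u_s\ge u_t\qquad(s\in S,\ t\notin S).\tag{3}$$
For strong PK, also require
$$u(S\setminus\{s\})<\bar p\,u([V])\ \ (s\in S),\qquad \bar p\,u(S^c)\le g(1-\bar p)\,u(S)\ \text{ if }|S|<k.\tag{4}$$
For strong KM, also require
$$u_s\ge\bar\alpha u_{s'}\ \ (s,s'\in S),\qquad u_t\le g^2\bar\alpha u_a\ \ (t\notin S)\ \text{ if }|S|<k.\tag{5}$$

**Lemma 4 (Convex description).** *Let $\Pi$ be* PK *or* KM. ***(i)*** *If $\widehat q$ is accurate for $D_{\Pi,\theta}(u)$, then $u\in\mathcal C(\bar\theta,\widehat q)$.* ***(ii)*** *If $0\ne u\in\mathcal C(\bar\theta,\widehat q)$, there is $\rho\in[g^{-3},1]$ such that $u'=u|_S+\rho\,u|_{S^c}$ satisfies $\operatorname{TV}(D_{\Pi,\bar\theta}(u'),\widehat q)\le3\gamma$.*

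The proof is deferred to Appendix A.1.

### 5.2 THE TEST

Choose $\gamma\in[\epsilon/(20L),\epsilon/(10L)]$. Query each prompt $\lceil2\nu^{-2}(V+\ln(|X|/\delta))\rceil$ times, obtaining empirical distributions $\widehat q_x$.

Enumerate the rounded values $\bar\theta$, and inverse temperatures $\beta$ in a $\gamma/(4L)$-net of $[1/L,L]$. Compute rationals $w_x(t)$ within a factor $e^{\gamma/4}$ of $e^{\beta z_x(t)}$. Consider the following system in the unknowns $c$ and $(u_x)_{x\in X}$:
$$c_t>0,\qquad g^{-1}w_x(t)c_t\le u_x(t)\le g\,w_x(t)c_t,\qquad u_x\in\mathcal C(\bar\theta,\widehat q_x).\tag{6}$$
Flag the provider if (6) is infeasible for every $(\bar\theta,\beta)$.

*Proof of Theorem 1(i).* Constraint (1) becomes linear with auxiliary variables. The system is homogeneous, so strict inequalities can be given a margin of 1. The test therefore solves polynomially many linear programs of polynomial size.

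By Hoeffding's inequality and a union bound over prompts and subsets of $[V]$, every $\widehat q_x$ is accurate for $q_x$ with probability at least $1-\delta$. Assume that this event holds.

Suppose $q$ is untampered. Take its rounded $\bar\theta$, the net point $\beta$ nearest $1/T$, $c=e^{b/T}$ and $u_x=e^{(z_x+b)/T}$. Then $u_x(t)$ is within a factor $e^{\gamma/2}\le g$ of $w_x(t)c_t$. By Lemma 4(i), system (6) is feasible, so $q$ is not flagged.

Conversely, suppose (6) is feasible. Each $u_x$ is nonzero, so Lemma 4(ii) supplies $u'_x$. With $T=1/\beta$ and $b=T\ln c$, we have $u'_x=\exp((z_x+b+\xi_x)/T)$ for some
$$\|\xi_x\|_\infty\le T(4\ln g+\gamma/4)\le5\gamma L\le\epsilon.$$
The provider $q'_x=D_{\Pi,\bar\theta}(u'_x)$ is $\epsilon$-untampered, and $\operatorname{TV}(q_x,q'_x)\le3\gamma+\nu\le\epsilon$ at every prompt. So $q$ is not $\epsilon$-tampered. □

## 6 HARDNESS OF THE REMAINING STACKS

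Each remaining stack contains KP, MP or PM as a subsequence. Any third filter can be switched off, so it suffices to treat these three.

We reduce from set splitting, as Blum & Rivest (1992) did for training small neural networks. A red/blue coloring *splits* an edge of a hypergraph if the edge contains both colors. Guruswami (2004) proved the following for 3-uniform hypergraphs with edge weights $\omega_e$ summing to 1. For every $\zeta>0$, it is NP-hard to distinguish those in which some coloring splits every edge from those in which every coloring splits weight at most $19/20+\zeta$. We take $\zeta=0.001$.

The main obstacle is that the tampered table must resist explanation by *every* temperature, stack and filter value. We handle this by arguing only about the order of the biases.

### 6.1 A COMPARISON PRINCIPLE

**Lemma 5 (Comparison).** *Let $D=D_{\Pi,\theta}$ for any stack and values, and let $H$ be a set of two tokens. Suppose that $u_t>u'_t$ on $H$, and that $u_t\le u'_{\pi(t)}$ off $H$ for a permutation $\pi$ of $H^c$. If both $D(u)$ and $D(u')$ retain all of $H$, then*
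$$D(u')(H^c)\ge\max_{t\notin H}D(u)(t).$$

*Proof.* Let $m\le m'$ be the largest weights outside $H$ in $u$ and $u'$. Every stack keeps a prefix. So if $D(u')(H^c)>0$, a token of weight $m'$ outside $H$ is retained, and for each $t\notin H$,
$$D(u')(H^c)\ge\frac{m'}{u'(H)+m'}\ge\frac{u_t}{u(H)+u_t}\ge D(u)(t).$$

Now suppose $D(u')(H^c)=0$. Then $H$ occupies the first two positions in $u'$, and hence in $u$. If $m'=0$ we are done. Otherwise some filter removes the third token of $u'$, and we show that the third token of $u$ is removed too.

- If that filter is K, then $k=2$.
- If it is M, then $m\le m'<\alpha\max u'\le\alpha\max u$.
- If it is P, then $pR'\le(1-p)u'(H)$, where $R'$ is the weight outside $H$ that reaches P. Define $R$ likewise for $u$. An earlier K imposes the same rank cutoff on both vectors, and an earlier M imposes at least as high a threshold on $u$. Thus $R\le R'$, and so $pR\le(1-p)u(H)$.

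In each case $D(u)(H^c)=0$. □

### 6.2 THE REDUCTION

**Tokens.** There are *head* tokens $H=\{\mathtt A,\mathtt B\}$, a token $\mathtt C$, tokens $v^+,v^-$ for each vertex $v$, and reference tokens $r_i^+,r_i^-$ for $i=1,2,3$.

**Frames.** We specify each prompt by its weights $e^{z_x(t)}$. A *frame* assigns a weight to $\mathtt C$ and to two or three *slots*. A prompt fills the slots with tokens.

| Stack | Triple frame: $\mathtt C$; slots | Pair frame: $\mathtt C$; slots |
|---|---|---|
| KP, MP | 56; 40, 40, 40 | 0; 60, 46 |
| PM | 51.6; 16, 16, 16 | 40; 46, 15 |

Each prompt is also *open* or *closed*. Each head token has weight 451 in an open prompt and 450 in a closed prompt. All unmentioned tokens have weight 0.

| Prompt | Slots | Type | Mass under $\mu$ |
|---|---|---|---|
| edge $(e,\pm)$ | $(v^\pm)_{v\in e}$ | open | $\omega_e/6$ |
| triple reference $\pm$ | $(r_1^\pm,r_2^\pm,r_3^\pm)$ | closed | $1/33$ |
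| vertex $v$ | $(v^+,v^-)$ | closed | $\sum_{e\ni v}\omega_e/9$ |
| pair reference $(i,j)$ | $(r_i^+,r_j^-)$ | open | $1/33$ |

**Provider.** At a closed prompt, $q_x$ is uniform on $H$. At an open prompt, it is proportional to $e^{z_x}$ on $H$ and one extra token. The extra token is $\mathtt C$ for an edge prompt and $r_i^+$ for pair reference $(i,j)$. Its probability is at least $46/948>0.048$. This table is computable in polynomial time without knowing a coloring.

**Lemma 6 (Colorings give honest explanations).** *If some coloring splits every edge, then $q$ is untampered for the chosen stack with $T=1$, $k=4$, $p=0.9$, $\alpha=0.1$ and $\|b\|_\infty\le1.1$.*

The proof is deferred to Appendix A.2.

**Lemma 7 (Explanations give colorings).** *Let $\eta=10^{-4}$. If $\operatorname{dist}(q,q')\le\eta$ for a provider $q'$ that is $\eta$-untampered for any stack, then some coloring splits weight at least $0.955$.*

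*Proof.* Let $b$ be the bias of $q'$. Call a prompt $x$ *good* if $\operatorname{TV}(q_x,q'_x)\le0.02$, and *bad* otherwise. By Markov's inequality, bad prompts have mass at most $0.005<1/33$. So all eleven reference prompts are good.

*Claim.* If an open prompt $x$ and a closed prompt $y$ are good and share a frame, then in some slot the token of $x$ has strictly larger bias than the token of $y$.

Suppose not. Subtract $2\eta$ from every logit at $x$, which leaves $q'_x$ unchanged. Let $u$ and $u'$ be the resulting weights at $x$ and $y$, with bias, errors and temperature included. The two prompts have disjoint slot tokens, so let $\pi$ swap them slot by slot. The shift absorbs both errors, giving $u_t\le u'_{\pi(t)}$ off $H$. On $H$ we have $u_t>u'_t$, because $\ln(451/450)>4\eta$. Both prompts are good, so both retain $H$. Lemma 5 now gives
$$0.02\ge q'_y(H^c)\ge0.048-0.02,$$
a contradiction. This proves the claim.

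Call $v^\pm$ *raised* if $b(v^\pm)>\min_i b(r_i^\pm)$. Comparing a good edge prompt with the triple reference of the same sign shows that it contains a raised token. Comparing a good vertex prompt with the pair reference formed from the two minimizers shows that $v^+$ and $v^-$ are not both raised.

Color $v$ red exactly when $v^+$ is raised. Consider an edge whose two edge prompts and three vertex prompts are good. It contains a vertex with $v^+$ raised, which is red. It also contains a vertex with $v^-$ raised, which is blue. By the choice of $\mu$, all other edges have total weight at most $9\cdot0.005=0.045$. □

*Proof of Theorem 1(ii).* All finite logits lie in $[-7,7]$. Lemma 6 maps splittable hypergraphs to the first case. Since $0.951<0.955$, Lemma 7 maps the other side of Guruswami's gap to the second. Queries can be simulated from the table, so an efficient complete test would solve an NP-hard problem with bounded error. □

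**Remark.** If biases are confined to $[-B,B]$ with $B\ge1.1$, the infinite logits can be removed at the cost of increasing $L$. Replace $-\infty$ by $-\ln(30V)$ in closed prompts and by $-\ln(30V)-2B$ in open prompts. The domination in the claim persists. In Lemma 6 the added weight is below $0.1$, which is within the slack of every check.

## 7 ADVERSARIAL SPOOFING OF ALL EFFICIENT TESTS

In KP, the normalizer used by top-p is a sum of the $k$ largest weights. We show that such a sum can compute any predicate. Deriving hardness from a generator embedded in a class is a known method, used for property testing by Goldreich et al. (1998) and, with local generators, for learning by Daniely & Vardi (2021).

Write $\operatorname{top}_j$ for the sum of the $j$ largest entries of a list.

**Lemma 8 (Top-k sums compute every predicate).** *For every $d$ there are $j\le\ell$ with the following property. For each $f:\{0,1\}^d\to\{0,1\}$ there are an integer $\tau\ge0$ and positive integer-valued functions $a_1,\dots,a_\ell$, each depending on at most one input bit, such that*
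$$\operatorname{top}_j\big(a_1(\sigma),\dots,a_\ell(\sigma)\big)=\tau+f(\sigma)\qquad\text{for all }\sigma.$$

*Proof.* Adding a constant to every entry changes only $\tau$, so we may ignore positivity. For $d=0$, one entry suffices.

For the inductive step, take lists $\mathcal A_0,\mathcal A_1$ for the restrictions of $f$ to $\sigma_d=0$ and $\sigma_d=1$. They have common parameters $j,\ell$ and offsets $\tau_0,\tau_1$. Let the integer $Q$ exceed twice the absolute value of every entry. Form a list with four blocks:

1. the entries $2Q+a$ for $a\in\mathcal A_1$;
2. the entries $Q-a$ for $a\in\mathcal A_1$;
3. the entries of $\mathcal A_0$;
4. $2\ell$ *switches*, each equal to $3Q$ if $\sigma_d=1$ and to $-Q$ otherwise.

Every entry of block 1 exceeds every entry of block 2, which in turn exceeds every entry of block 3.

If $\sigma_d=1$, the largest $2\ell+j$ entries are the switches and the largest $j$ entries of block 1. Their sum is $(6\ell+2j)Q+\tau_1+f(\sigma)$.

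If $\sigma_d=0$, they are all of blocks 1 and 2 and the largest $j$ entries of block 3. The entries of $\mathcal A_1$ cancel, so the sum is $3\ell Q+\tau_0+f(\sigma)$.

Append one entry that depends only on $\sigma_d$, always exceeds $3Q$, and equalizes the two offsets. The new parameters $2\ell+j+1$ and $5\ell+1$ do not depend on $f$. □

*Proof of Theorem 3.* Let $N=n^{\lambda+1}$. Create one prompt for each output bit of $G_n$, with $\mu$ uniform. Apply Lemma 8 to each of the finitely many predicates $f$ on $d$ bits. Regard each entry $a_{f,e}$ as a function of a single argument of $f$, chosen arbitrarily if the entry is constant.

The tokens are $\mathtt A,\mathtt B,\mathtt C$ and all triples $(f,e,i)$ with $e\le\ell$ and $i\le n$. Thus $V=\Theta(n)$. Suppose output bit $x$ uses predicate $f$, with offset $\tau$. The weights $e^{z_x}$ are:

- $9\tau+11.25$ for each of $\mathtt A$ and $\mathtt B$;
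- $\tau+2$ for $\mathtt C$;
- $1$ for each of the $\ell$ tokens $(f,e,i)$ in which $i$ is the seed position that entry $e$ reads at output $x$;
- a positive constant $\kappa$ for every other token, where $1/\kappa$ exceeds all entries of all the lists.

For $y\in\{0,1\}^N$, let $q^y_x$ be proportional to $e^{z_x}$ on $\{\mathtt A,\mathtt B\}$ if $y_x=0$, and on $\{\mathtt A,\mathtt B,\mathtt C\}$ if $y_x=1$. Set $q^{\rm hon}=q^{G_n(\sigma)}$ and $q^{\rm bad}=q^y$, with $\sigma$ and $y$ uniform.

**(i)** Take $k=j+3$. Give token $(f,e,i)$ the bias $\ln a_{f,e}(\sigma_i)$, and leave $\mathtt A,\mathtt B,\mathtt C$ unbiased. At prompt $x$, every entry of the list lies in $[1,\tau+1]$. So K keeps $\mathtt A,\mathtt B,\mathtt C$ and the $j$ largest entries.

The head has weight $9(2\tau+2.5)$, and the other surviving tokens have weight $2\tau+2+G_n(\sigma)_x$. With $p=0.9$, P therefore keeps $\mathtt C$ exactly when $G_n(\sigma)_x=1$. It keeps nothing further, because the remaining weight is at most $\tau+1$, which is less than a ninth of the head. The output is $q^{G_n(\sigma)}_x$.

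**(ii)** When $\mathtt C$ is retained, its probability is $(\tau+2)/(19\tau+24.5)>1/19$. Suppose $q^y$ and $q^{y'}$ are both at distance less than $1/100$ from the same provider. Then $y$ and $y'$ differ in fewer than $0.38N$ positions. By Hoeffding's inequality, a uniform $y$ is this close to a fixed provider with probability at most $e^{-2(0.12)^2N}\le e^{-N/35}$. Since $V^\lambda=o(N)$, a union bound finishes the argument.

**(iii)** Given $y$, queries to $q^y$ can be simulated efficiently with exponentially small error. A test with non-negligible advantage would therefore distinguish $G_n(\sigma)$ from a uniform string. □

**Remark.** Every $q^y$ has exactly the expected probability ratios among the tokens it returns. Ratio tests therefore see nothing wrong even with infinitely many samples.

## 8 CONCLUSION

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, complete tamper detection for these sixteen stacks is efficient exactly when top-p is neither preceded by top-k nor combined with min-p. For the hard stacks, disclosing the temperature and filter values does not help, and a guilty provider need not leave any short proof of guilt. A provider that combines top-k and top-p can remove this obstacle by applying them jointly.

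The lower bounds use constructed logits, so they rule out general-purpose tests but do not show that any particular released checkpoint is hard to audit. The tampering they hide changes only which tokens are retained. The Feasibility Test covers the first token, and we have not optimized its polynomial cost or evaluated it empirically. We leave the classification of typical-p, η-sampling, tail-free sampling and top-a open.

## REFERENCES

Anonymous. Provable LLM Tampering Detection: Catching Model Provider Tampering of Open-Weights LLMs. Submission to ICLR 2027, 2026.

A. Blum and R. Rivest. Training a 3-Node Neural Network is NP-Complete. *Neural Networks*, 1992.

M. Christ, S. Gunn, and O. Zamir. Undetectable Watermarks for Language Models. *COLT*, 2024.

A. Daniely and G. Vardi. From Local Pseudorandom Generators to Hardness of Learning. *COLT*, 2021.

FlashInfer. Sampling documentation, option `filter_apply_order`, n.d.

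I. Gao, P. Liang, and C. Guestrin. Model Equality Testing: Which Model Is This API Serving? *ICLR*, 2025.

O. Goldreich. Candidate One-Way Functions Based on Expander Graphs. ECCC TR00-090, 2000.

O. Goldreich, S. Goldwasser, and D. Ron. Property Testing and Its Connection to Learning and Approximation. *Journal of the ACM*, 1998.

S. Goldwasser, M. Kim, V. Vaikuntanathan, and O. Zamir. Planting Undetectable Backdoors in Machine Learning Models. *FOCS*, 2022.

V. Guruswami. Inapproximability Results for Set Splitting and Satisfiability Problems with No Mixed Clauses. *Algorithmica*, 2004. doi:10.1007/s00453-003-1072-z.

P. Hu et al. RESF: Regularized-Entropy-Sensitive Fingerprinting for Black-Box Tamper Detection of Large Language Models. *EMNLP*, 2025.

Hugging Face. Transformers, generation source code, n.d.

A. Jain, H. Lin, and A. Sahai. Indistinguishability Obfuscation from Well-Founded Assumptions. *STOC*, 2021.

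R. Khanbayov and H. Kurban. Truncation Samplers Are Nested: Comparing Decoding Rules Is a Measurement Problem. arXiv:2610.15570, 2026.

H. Mei et al. API-TAIL: Detecting Model Substitution in LLM APIs through Temperature-Aligned Likelihood Tails. arXiv:2610.36801, 2026.

*Sharp Nucleus Probability Bounds: Algorithms, Hardness, and Certified LLM Sampling.* arXiv:2612.18824, 2026.

S. Zeng. Reachability and Distributional Distortion in Hierarchical Top-p Sampling. arXiv:2612.03769, 2026.

X. Zhu et al. Auditing Black-Box LLM APIs with a Rank-Based Uniformity Test. *ICLR*, 2026.

## A DEFERRED PROOFS

### A.1 PROOF OF LEMMA 4

*Proof of (i).* Put $q=D_{\Pi,\theta}(u)$ and $S^\star=\operatorname{supp}q\supseteq S$. Since $u|_S/u(S)=q|_S/q(S)$,
$$\big\|u|_S/u(S)-\widehat q\big\|_1\le q(S^c)+\big\|q|_S-\widehat q\big\|_1=\|q-\widehat q\|_1\le\nu.$$
This gives (1).

Suppose $\theta$ is weak and $|S|<k$. If $S\ne S^\star$, every token in $S^\star\setminus S$ has weight at most $\nu u([V])$, and tokens outside $S^\star$ are no heavier. Hence $u(S^c)\le V\nu\,u([V])$. If $S=S^\star$, the top-k cutoff is not reached. Then $u(S^c)$ is at most $(1-p)u([V])$ for PK, and at most $V\alpha\max u$ for KM. Each of these bounds implies (2).

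In all other cases $S=S^\star$. This is immediate if $|S|=k$. For strong PK, a retained token and the tokens after it hold more than a fraction $1-p\ge\gamma$ of the weight, so that token has probability above $\gamma/V>\nu$. For strong KM, each retained token has probability at least $\alpha/V\ge\gamma/V^2>\nu$. Accuracy then forces $S=S^\star$, and (3) follows.

For strong PK, $S$ without its lightest token has weight below $p\,u([V])$. If $|S|<k$, we also have $u(S)\ge p\,u([V])$. The choice of $\bar p$ gives (4).

For strong KM, tokens in $S$ have weight at least $\alpha\max u$, and if $|S|<k$ all others have less. Moreover,
$$q(a)\ge\max q-\nu\ge(1-V\nu)\max q\ge g^{-1}\max q.$$
Hence $\alpha\max u\le g^2\bar\alpha u_a$, which gives (5).

*Proof of (ii).* Either (2) or (3) implies $u(S)>0$. By (1), the distribution $u|_S/u(S)$ is within $\nu$ of $\widehat q$.

In case (2), take $\rho=1$. Both $S$ and the top $k$ tokens hold at least a fraction $1-\gamma$ of the weight. So both $u|_S/u(S)$ and $D_{\Pi,\bar\theta}(u)$ are within total variation $\gamma$ of $u/u([V])$, and the bound follows.

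In the other cases we arrange that $D_{\Pi,\bar\theta}(u')=u|_S/u(S)$. By (3), any $\rho<1$ places the positive-weight tokens of $S$ strictly ahead of $S^c$.

- If $\bar\theta$ is weak and $|S|=k$, take $\rho=g^{-3}$.
- For strong KM, take $\rho=g^{-3}$. By (5), all of $S$ passes M. The other tokens are removed by K if $|S|=k$, and by M otherwise.
- For strong PK, the strict inequalities in (4) persist for $\rho$ slightly below 1, so P keeps all of $S$. This suffices if $|S|=k$ or $u(S)\ge\bar p\,u([V])$. Otherwise take
$$\rho=\frac{(1-\bar p)\,u(S)}{\bar p\,u(S^c)},$$
which lies in $[g^{-1},1)$ by (4). Now $u'(S)=\bar p\,u'([V])$, and every token in $S$ has positive weight by (3). So P keeps exactly $S$. □

### A.2 PROOF OF LEMMA 6

*Proof.* Bias only the vertex tokens, using the following values of $(e^{b(v^+)},e^{b(v^-)})$.

| Stack | $v$ red | $v$ blue |
|---|---|---|
| KP, MP | (1.2, 0.5) | (0.5, 1.2) |
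| PM | (1.15, 0.4) | (0.95, 2.8) |

Both head tokens are always retained. Let $R$ be the non-head weight that reaches P, and let $m$ be the largest non-head weight. At a closed prompt, P keeps only the head if $R\le100$. At an open prompt, it keeps exactly one further token if $100.3\le R\le100+m$. The threshold of M is 45 at closed prompts and 45.1 at open prompts. Every edge has one or two vertices of each color.

**KP.** At an edge prompt the slots weigh 48 or 20, and at least one weighs 48. K keeps $\mathtt C$ and one such slot, so $R=104$ and $m=56$. At a triple reference, $R=96$. At a vertex prompt, $R$ is $72+23=95$ or $30+55.2=85.2$. At a pair reference, $R=106$ and $m=60$.

**MP.** At an edge prompt, M removes the slots of weight 20, so $R\in\{104,152\}$ and $m=56$. At a triple reference it removes all three slots, so $R=56$. At a vertex prompt, $R\le95$. At a pair reference both slots pass M, so $R=106$ and $m=60$.

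**PM.** At an edge prompt, $R\in\{100.4,103.6\}$ for sign $+$ and $R\in\{109.2,147.6\}$ for sign $-$. Each slot weighs at most 44.8, so the extra token is $\mathtt C$, whose weight $m=51.6$ passes M. At a triple reference, $R=99.6$. At a pair reference, $R=101$, and $m=46$ passes M. At a red vertex, $R=40+52.9+6=98.9$. At a blue vertex, the non-head weights are 40, 43.7 and 42, and none passes M.

In every case the output is the prescribed $q_x$. □
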